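# Tight Smoothed Analysis of k-Means Clustering with Bregman Divergences and Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means method is often run with side constraints: clusters must be balanced or fair, linked objects should stay together, or the labels should follow a Markov chain. Its smoothed analyses, however, assume that every point simply goes to its nearest center. Under this assumption, the smoothed running-time is polynomial for squared Euclidean distances, and Manthey and Röglin proved bounds of $\mathrm{poly}(n^{\sqrt k},1/\sigma)$ and $k^{kd}\cdot\mathrm{poly}(n,1/\sigma)$ for Bregman divergences.

We determine the smoothed complexity of the method when an arbitrary penalty or constraint is imposed on the labeling. For $n$ points in $\mathbb R^d$, a broad class of Bregman divergences, and general perturbations of strength $\sigma$, the expected number of iterations is at most a polynomial times $2^{O(\sqrt{k\log k\,\log(nd/\sigma)})}$. We prove a matching lower bound of $2^{\Omega(\sqrt{k\log k\log n})}$ for $k^{20}\le n\le k^k$, even for squared Euclidean distances on the line and Gaussian noise of constant variance. Thus $n^{\Theta(\sqrt k)}$ is the true answer when $k$ is a small power of $n$, and a polynomial bound holds for all side constraints if and only if $k=O(\log n/\log\log n)$. Must-link constraints on a forest already force $2^{\Omega(\sqrt k)}$ iterations.

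## 1 Introduction

In center-based clustering, we are given points $x_1,\dots,x_n\in\mathbb R^d$, and we look for centers $c_1,\dots,c_k$ and labels $z_1,\dots,z_n$ such that each $x_i$ is close to $c_{z_i}$. The $k$-means method of Lloyd [12] alternates between choosing the best labels for the current centers and the best centers for the current labels. It works for every Bregman divergence [3]. Besides squared Euclidean distances, this class contains the Kullback-Leibler divergence, which is used for text, and the Itakura-Saito divergence, which is used for speech.

Vattani [18] constructed planar inputs on which the method takes $2^{\Omega(n)}$ iterations. Smoothed analysis [17] explains why such behavior is not observed: it measures the expected running-time after an adversarial input has been perturbed by random noise of strength $\sigma$. For squared Euclidean distances and Gaussian noise, Arthur and Vassilvitskii [2] obtained a bound of $\mathrm{poly}(n^k,1/\sigma)$, and Arthur, Manthey, and Röglin [1] obtained a polynomial bound. For Bregman divergences and general noise, Manthey and Röglin [14] proved bounds of $\mathrm{poly}(n^{\sqrt k},1/\sigma)$ and $k^{kd}\cdot\mathrm{poly}(n,1/\sigma)$.

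In many applications, however, the labels cannot be chosen independently. Cluster sizes may be bounded [6], or each cluster may have to represent several groups fairly [8]. Semi-supervised clustering charges for separating linked objects [4]. In the segmental $k$-means method for hidden Markov models, also called Viterbi training, a label sequence is charged its negative log-probability [10]. In each case, a term $h(z)$ that depends on the whole labeling is added to the objective. The clusters are then no longer Voronoi cells, and the analyses above, which study points near bisecting hyperplanes, do not apply. The closest result of this kind that we know is due to Brüning et al. [7]. They analyze a related method for time series, and the degree of their bound grows linearly with the number of series.

In this paper, we allow $h$ to be arbitrary, and we prove upper and lower bounds that match up to a constant factor in the exponent. It turns out that a bound of the form $n^{O(\sqrt k)}$ needs no geometric structure of the clusters at all, and that in this generality it cannot be improved.

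Section 2 defines the method and the perturbation model, and Section 3 summarizes the results. The core of the smoothed analysis is in Section 4, and we derive the upper bounds in Section 5. The lower bounds follow in Section 6 and open problems in Section 7.

## 2 Preliminaries

Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$, and $\log$ is the binary logarithm. All constants hidden in asymptotic notation are absolute.

### 2.1 Bregman Divergences

Let $\mathbb D\subseteq\mathbb R^d$ be convex, and let $\Phi:\mathbb D\to\mathbb R$ be strictly convex and differentiable in the interior of $\mathbb D$. Its *Bregman divergence* is
$$d_\Phi(x,c)=\Phi(x)-\Phi(c)-\langle x-c,\nabla\Phi(c)\rangle .$$
If $C$ is a finite set of points with center of mass $\mathrm{cm}(C)$, then for every $c$ [3, Proposition 1],
$$\sum_{x\in C}d_\Phi(x,c)=\sum_{x\in C}d_\Phi(x,\mathrm{cm}(C))+|C|\cdot d_\Phi(\mathrm{cm}(C),c). \tag{1}$$

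### 2.2 k-Means Method with Side Constraints

A *labeling* is a vector $z\in[k]^n$. Its clusters are $C_j(z)=\{i\mid z_i=j\}$, and their sizes are $n_j(z)$. Label $j$ is *used* if $n_j(z)>0$. In that case, $c_j(z)$ denotes the center of mass of the points with label $j$.

A *penalty* is any function $h:[k]^n\to[0,\infty]$ that is finite somewhere. The value $\infty$ expresses a hard constraint. The potential is
$$\Psi(z,c)=\sum_{i=1}^n d_\Phi(x_i,c_{z_i})+h(z),$$
and the method proceeds as follows.

1. Start with arbitrary centers $c_1,\dots,c_k$.
2. If the current labeling minimizes $\Psi(\cdot,c)$, stop. Otherwise, or if there is no labeling yet, let $z$ be any minimizer.
3. Set $c_j=c_j(z)$ for every used label $j$, and go to step 2.

As in [1], a label whose cluster is empty is discarded for the rest of the run. For $h=0$, this is the ordinary $k$-means method.

The *running-time* $T$ is the largest number of labelings produced in a run, where the maximum is over all initial centers and all ways of breaking ties. The potential decreases strictly, so $T\le k^n$. The penalty is fixed before the points are perturbed, and the *smoothed running-time* is $\mathrm E[T]$.

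### 2.3 Perturbation Models

**Assumptions.** We follow the general model of Manthey and Röglin [14]. The points $x_1,\dots,x_n$ are independent, and their distributions are arbitrary subject to the following conditions, where $\sigma\in(0,1]$.

- **(A1)** For every hyperplane $H$ and every $\varepsilon>0$, we have $\Pr[\mathrm{dist}(x_i,H)\le\varepsilon]\le\sqrt\varepsilon/\sigma$.
- **(A2)** The density of $x_i$ is at most $\sigma^{-d}$.
- **(A3)** There is a compact convex set $K$ in the interior of $\mathbb D$ that contains all points with probability at least $1-k^{-n}$.

For example, adversarial points in $[0,1]^d$ with Gaussian noise of standard deviation $\sigma$ satisfy these conditions, with $K$ a cube of polynomial side length.

**Parameterization.** Let $R\ge1$ bound the norm of the points of $K$. Let $\xi,Q>0$ be such that, for all $x,y\in K$,
$$d_\Phi(x,y)\ge\xi\|x-y\|^2\qquad\text{and}\qquad\|\nabla\Phi(x)-\nabla\Phi(y)\|\le Q\|x-y\|. \tag{2}$$
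Adding the first inequality for $(x,y)$ and for $(y,x)$ gives
$$\|\nabla\Phi(x)-\nabla\Phi(y)\|\ge2\xi\|x-y\|. \tag{3}$$
Let $P$ bound the potential after the first iteration whenever all points lie in $K$. Finally, let
$$N=\max\{n,\ k,\ d,\ R,\ 1/\sigma,\ \log(Q/\xi)\}.$$
Since $Q$ enters only through its logarithm, $K$ may come exponentially close to the singularities of the usual divergences.

## 3 Our Contributions

### 3.1 Smoothed Analysis

**Results.** For every penalty, the smoothed running-time is at most
$$(1+P/\xi)\cdot N^{O(1)}\cdot2^{O(\sqrt{k\log k\log N})}$$
(Theorem 5.1). The last factor is bounded both by $N^{O(\sqrt k)}$ and by $k^{O(k)}N^{O(1)}$ (Corollary 5.2). For $N=\mathrm{poly}(n)$, this extends both bounds of [14] to arbitrary side constraints, and it removes the dimension from the exponent of the second. We apply the theorem to Mahalanobis distances, Kullback-Leibler divergence, generalized I-divergence, and Itakura-Saito divergence (Theorem 5.3). It also extends to Viterbi training, where the penalty is re-estimated during the run (Theorem 5.4).

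We count iterations only. The cost of step 2 depends on $h$. It is polynomial, for instance, for size constraints, for Markov chains, and for pairwise penalties on a forest.

**Main Idea and Technical Difficulties.** While the potential hardly decreases, the centers hardly move. Each new labeling then yields linear combinations of the points that are almost zero. If these combinations have rank less than $r$, only $k^{O(r)}$ labelings are possible. If they have rank $r$, we have found an event of probability about $\varepsilon^{rd}$, where $\varepsilon$ bounds the movement of the centers. If the union bound over such events costs only about $N^{O(kd)}$, we can take $\varepsilon\approx N^{-k/r}$. Balancing $k^r$ against $N^{k/r}$ gives the theorem.

There are two obstacles to such a union bound. First, without Voronoi cells, the labelings that can occur have no obvious short description. We obtain one by rounding the gradients at the centers and fixing the labels of a few points that cause near-ties (Section 4.2). Second, up to $r$ labelings are needed to reach rank $r$, and we cannot pay $N^{O(kd)}$ for each. We show that a labeling that raises the rank by $g$ is determined by the earlier ones and a little extra information, except on $2g$ of its clusters (Section 4.3).

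The treatment of a single near-tie comes from the isolation lemma [16] and the winner gap of Beier and Vöcking [5]. Describing a solution without looking at the random variables that are needed later is an idea from the analysis of Pareto optima by Moitra and O'Donnell [15]. Rank arguments for sequences of steps are familiar from local max-cut [9].

### 3.2 Lower Bounds

For $k^{20}\le n\le k^k$, we construct a penalty with smoothed running-time $2^{\Omega(\sqrt{k\log k\log n})}$ (Theorem 6.3). This matches the upper bound. For $n>k^k$, the upper bound is polynomial. The penalty is artificial, so we also prove a bound of $2^{\Omega(\sqrt k)}$ for must-link penalties on a forest of maximum degree three (Theorem 6.6). Both results use squared Euclidean distances and Gaussian noise with any $\sigma\le1$, the setting in which the unconstrained method is polynomial [1].

In both constructions, most clusters never change. Their initial centers store information about the noise, and this information selects sets of points whose sums have prescribed values up to an exponentially small error. The other clusters then run a worst-case instance on these sets. The initial centers thus depend on the perturbed points. This is permitted by the definition of $T$, and it is also covered by the upper bounds of [1, 2, 14].

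## 4 Smoothed Analysis of k-Means with Side Constraints

The goal of this section is Lemma 4.6, which states that only few of the labelings that the method can produce have almost the same centers. We describe these labelings in Section 4.1 and encode them in Section 4.2. Section 4.3 contains the linear algebra, and Section 4.4 contains the union bound.

### 4.1 Supported Labelings

Let $\gamma=\sigma/(2n(3k)^n)$. We call the input *regular* if all points lie in $K$ and any two disjoint non-empty sets of points have centers of mass at distance at least $\gamma$. By (A2), a fixed pair of sets violates the second condition with probability at most $(2n\gamma/\sigma)^d\le(3k)^{-n}$. There are at most $3^n$ pairs. Hence the input is irregular with probability at most $2k^{-n}$, and irregular inputs contribute at most $2$ to $\mathrm E[T]$.

For $A\subseteq[k]$ and $\theta\in(\mathbb R^d)^A$, we set $\theta_j=0$ for $j\notin A$ and define
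$$f_\theta(z)=h(z)-\sum_{i=1}^n\langle\theta_{z_i},x_i\rangle .$$
We call $\theta$ *admissible* if $2\xi\gamma\le\|\theta_j-\theta_l\|\le2QR$ for all distinct $j,l\in A$. A labeling $z$ with $h(z)<\infty$ is *supported* if there is an admissible $\theta$, indexed by the used labels of $z$, such that $z$ minimizes $f_\theta$ among all labelings with the same cluster sizes.

**Lemma 4.1.** *On a regular input, every labeling produced after the first iteration is supported.*

*Proof.* Let $c$ be the centers for which the labeling is computed, and let $\theta_j=\nabla\Phi(c_j)$. By regularity, (2), and (3), $\theta$ is admissible. The difference $\Psi(z,c)-f_\theta(z)$ depends on $z$ only through the cluster sizes. ∎

Let $z$ have finite penalty, and let $A$ be a set of used labels of $z$. The *frame* $Z(z,A)$ with *free labels* $A$ consists of all labelings of finite penalty that have the same cluster sizes as $z$ and the same clusters as $z$ for all labels outside $A$. If two members of a frame differ at an index, then both labels at that index are free. Also, $Z(z',A)=Z(z,A)$ for every member $z'$. Frames do not depend on the positions of the points.

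Next, we round $\theta$. Its components may be exponentially close to each other, so each of their differences has to be approximated on its own scale.

**Lemma 4.2.** *For $A\subseteq[k]$ and $\eta\in(0,1]$, there is a set $\Theta(A,\eta)\subseteq(\mathbb R^d)^A$ of at most $(N/\eta)^{O(|A|d)}$ vectors, each with pairwise distinct components, that has the following property. For every regular input and every supported $z$ that uses all labels of $A$, some $\theta\in\Theta(A,\eta)$ satisfies*
$$f_\theta(z)\le f_\theta(z')+\eta\cdot\max_i\|\theta_{z_i}-\theta_{z'_i}\|\qquad\text{for all }z'\in Z(z,A). \tag{4}$$

*Proof.* For $|A|\le1$, the frame has only one member. So let $|A|\ge2$ and $\delta=\eta/(nR)$. Restrict the vector that supports $z$ to $A$. This gives an admissible $\theta^*$ such that $z$ minimizes $f_{\theta^*}$ on $Z(z,A)$.

Take a minimum spanning tree of the points $\theta_j^*$, $j\in A$. If an edge has length in $[2^e,2^{e+1})$, round its difference vector to the grid of spacing $\delta2^e/(|A|\sqrt d)$. Define $\theta$ by placing one vertex at the origin and using the rounded differences. There are at most $|A|^{|A|}$ trees. For each edge, there are $O(\log(QR/(\xi\gamma)))\le N^{O(1)}$ values of $e$ and $(N/\eta)^{O(d)}$ grid points. This bounds the number of possible outcomes $\theta$.

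Every edge on the tree path from $j$ to $l$ has length at most $\|\theta_j^*-\theta_l^*\|$. Therefore
$$\|(\theta_j-\theta_l)-(\theta^*_j-\theta^*_l)\|\le\frac\delta2\|\theta_j^*-\theta_l^*\|\le\delta\|\theta_j-\theta_l\|,$$
where the second inequality follows from the first. In particular, $\theta_j\ne\theta_l$. Replacing $\theta^*$ by $\theta$ thus changes the difference between the values of $z$ and $z'$ by at most $nR\delta\max_i\|\theta_{z_i}-\theta_{z_i'}\|$. This proves (4). ∎

### 4.2 Near-Ties

Fix a frame $Z$ with free labels $A$, a number $\eta$, and a vector $\theta\in\Theta(A,\eta)$. A *partial labeling* $\pi$ assigns labels to some of the indices, and $\pi+(i,a)$ assigns, in addition, label $a$ to a new index $i$. Let $\mathrm{opt}_{Z,\theta}(\pi)$ be the lexicographically first minimizer of $f_\theta$ among the members of $Z$ that extend $\pi$, if there are any. The points labeled by $\pi$ contribute the same amount to all these members. Hence *$\mathrm{opt}_{Z,\theta}(\pi)$ does not depend on the positions of the points labeled by $\pi$.*

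We call $(\pi,i,a)$ a *near-tie* if there is a label $a'\neq a$ such that $\mathrm{opt}_{Z,\theta}(\pi+(i,a))$ and $\mathrm{opt}_{Z,\theta}(\pi+(i,a'))$ both exist and their $f_\theta$-values differ by at most $\eta\|\theta_a-\theta_{a'}\|$. A *chain* of length $m$ is a sequence $\pi_0,\dots,\pi_m$ in which $\pi_s=\pi_{s-1}+(i_s,a_s)$ and $(\pi_{s-1},i_s,a_s)$ is a near-tie for every $s$.

**Lemma 4.3.**

(a) *Whether $(\pi,i,a)$ is a near-tie does not depend on the points labeled by $\pi$. If all points except $x_i$ are fixed, it is a near-tie with probability at most $k\sqrt\eta/\sigma$.*

(b) *Let $z\in Z$ satisfy (4) and extend $\pi_0$. Then there is a chain $\pi_0,\dots,\pi_m$ of restrictions of $z$ such that $z=\mathrm{opt}_{Z,\theta}(z|_J)$ for every set $J$ that contains the indices labeled by $\pi_m$.*

*Proof.* (a) If both optima exist, then $a$ and $a'$ are free, so $\theta_a\ne\theta_{a'}$. The difference of the two values is $\langle\theta_{a'}-\theta_a,x_i\rangle+t$, where $t$ depends neither on $x_i$ nor on the points labeled by $\pi$. Thus $x_i$ must be within distance $\eta$ of one of at most $k$ hyperplanes, and (A1) applies.

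(b) Let $\pi$ be the current end of the chain, and suppose that $z'=\mathrm{opt}_{Z,\theta}(\pi)$ differs from $z$. Choose $i$ to maximize $\|\theta_{z_i}-\theta_{z_i'}\|$. Then $z_i\ne z_i'$, so $\pi$ does not label $i$. We have $z'=\mathrm{opt}_{Z,\theta}(\pi+(i,z_i'))$ and
$$f_\theta(z')\le f_\theta\big(\mathrm{opt}_{Z,\theta}(\pi+(i,z_i))\big)\le f_\theta(z)\le f_\theta(z')+\eta\|\theta_{z_i}-\theta_{z'_i}\|.$$
Hence $(\pi,i,z_i)$ is a near-tie, and we extend the chain. Eventually $z=\mathrm{opt}_{Z,\theta}(\pi)$. This remains true if further labels of $z$ are added to $\pi$. ∎

Long chains are unlikely. Consequently, we can list all supported labelings without looking at a prescribed set of points.

**Lemma 4.4.** *For every integer $b\ge k$, there are lists $\mathcal L_J$ of labelings, one for each $J\subseteq[n]$, with the following properties. The list $\mathcal L_J$ depends only on the points $x_i$ with $i\notin J$, and it has at most $N^{O(bd)}k^{|J|}$ entries. The probability that the input is regular and some list misses a supported labeling is at most $N^{-bd}$.*

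*Proof.* Let $\eta=N^{-10}$. Consider the frames $Z$ whose set $A$ of free labels consists of all used labels. Such a frame is determined by its cluster sizes. So there are $N^{O(kd)}$ pairs $(Z,\theta)$ with $\theta\in\Theta(A,\eta)$.

Fix such a pair and a sequence $(i_1,a_1),\dots,(i_m,a_m)$ with distinct indices. Reveal all other points first, and then reveal $x_{i_m},\dots,x_{i_1}$ in this order. By Lemma 4.3(a), the sequence defines a chain starting from the empty partial labeling with probability at most $(k\sqrt\eta/\sigma)^m$. The probability that any such chain of length $m$ exists is therefore at most
$$N^{O(kd)}\cdot(nk^2\sqrt\eta/\sigma)^m\le N^{O(kd)-m}.$$
This is at most $N^{-bd}$ for a suitable $m=O(bd)$.

Let $\mathcal L_J$ list $\mathrm{opt}_{Z,\theta}(\pi)$ for all these pairs and all $\pi$ that label $J$ and fewer than $m$ further indices. It has the claimed size and does not depend on the points indexed by $J$. If the input is regular and no chain of length $m$ exists, it contains every supported labeling by Lemmas 4.2 and 4.3(b). ∎

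### 4.3 Labelings of Small Rank

Fix a labeling $y$. For a labeling $z$ with the same used labels and for each used label $j$, define
$$v_j(z)=\frac{\mathbf 1_{C_j(z)}}{n_j(z)}-\frac{\mathbf 1_{C_j(y)}}{n_j(y)}\in\mathbb R^n .$$
Then $\sum_iv_j(z)_i\,x_i=c_j(z)-c_j(y)$. Let $U(z)$ be the span of the vectors $v_j(z)$.

A *pivot set* of a subspace $W\subseteq\mathbb R^n$ is a set $I$ of $\dim W$ indices such that restriction to $I$ is injective on $W$. Every subspace has a pivot set, and it can be extended to a pivot set of any larger subspace.

**Lemma 4.5.** *Let $U\subseteq\mathbb R^n$ be a subspace, and let $g\ge0$ and $r\ge1$ be integers with $\dim U+g\le r$. There is a collection of at most $k^{O(r)}N^{O(g)}$ frames, each with at most $2g$ free labels, that depends only on $h$, $y$, $U$, and $g$ and has the following property. If $z$ has finite penalty, uses the same labels as $y$, and satisfies $\dim(U+U(z))=\dim U+g$, then $z$ lies in one of these frames.*

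*Proof.* We assign to every such $z$ a short record that determines a frame containing $z$.

Let $B=\{j\mid C_j(z)\ne C_j(y)\}$. A pivot set of $U(z)$ has at most $r$ elements, and it meets the support of each of the non-zero vectors $v_j(z)$, $j\in B$. An index $i$ can lie in the support of $v_j(z)$ only if $j\in\{y_i,z_i\}$. Hence $|B|\le2r$. Let
$$W=U+\mathrm{span}\{\mathbf 1_{C_j(y)}\mid j\in B\}\qquad\text{and}\qquad W'=W+U(z).$$
Then $\dim W'\le\dim W+g\le3r$, and $W'$ contains $\mathbf 1_{C_j(z)}$ for all $j\in B$. Extend the lexicographically first pivot set of $W$ by at most $g$ indices to a pivot set $I$ of $W'$. We record $B$, the added indices, and $z|_I$. There are $k^{O(r)}N^{O(g)}$ possibilities.

For $\mu\in\mathbb R^B$, let $w_\mu=\sum_{j\in B}\mu_j\mathbf 1_{C_j(z)}\in W'$, and let $\Lambda=\{\mu\mid w_\mu\in W\}$. This is the kernel of a linear map into $W'/W$, so $\dim\Lambda\ge|B|-g$. The record determines $w_\mu|_I$. Restriction to $I$ is injective on $W'$. Thus $\mu\in\Lambda$ if and only if some vector of $W$ agrees with $w_\mu$ on $I$, and then this vector equals $w_\mu$. So the record determines $\Lambda$, and it determines the whole vector $w_\mu$ for every $\mu\in\Lambda$.

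Call $j,l\in B$ equivalent if $\mu_j=\mu_l$ for all $\mu\in\Lambda$. There are at least $\dim\Lambda\ge|B|-g$ classes. The union $A$ of the classes with more than one element therefore has size at most $2g$.

If $y_i\notin B$, then $z_i=y_i$. Otherwise $z_i\in B$, and the values $(w_\mu)_i=\mu_{z_i}$ for $\mu\in\Lambda$ reveal the class of $z_i$. Thus the record determines $A$ and all clusters of $z$ with labels outside $A$. Finally, we add the sizes $n_j(z)$, $j\in A$, to the record, at the price of a factor $n^{2g}$. Now it determines $Z(z,A)$. ∎

### 4.4 A Property of Perturbed Point Sets

We call $z$ *$\varepsilon$-close* to $y$ if both use the same labels and $\|c_j(z)-c_j(y)\|\le\varepsilon$ for each of these labels.

**Lemma 4.6.** *There is a constant $C$ such that the following holds for all integers $r\ge1$ and $b\ge k$. Let*
$$\varepsilon=\big(Nk^rN^{b/r}\big)^{-C}.$$
*The probability that the input is regular and that more than $k^{Cr}$ supported labelings are $\varepsilon$-close to some supported labeling is at most $2N^{-bd}$.*

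*Proof.* Let $M=Nk^r$ and $\eta=M^{-16}$. Consider a regular input for which the lists of Lemma 4.4 are complete. Let $y$ be supported, and let $U$ be the sum of the spaces $U(z)$ over all supported $z$ that are $\varepsilon$-close to $y$. If $\dim U<r$, then Lemma 4.5 with $g=0$ shows that there are only $k^{O(r)}$ such $z$, because a frame without free labels has only one member. It remains to show that, with probability at most $N^{-bd}$, the input is of this kind and $\dim U\ge r$ for some $y$.

*Constructing a certificate.* Suppose that $\dim U\ge r$. We choose supported labelings $z^1,\dots,z^q$, all $\varepsilon$-close to $y$, such that the spaces $U_p=U(z^1)+\dots+U(z^p)$, with $U_0=\{0\}$, satisfy
$$g_p:=\dim U_p-\dim U_{p-1}\ge1\qquad\text{and}\qquad\dim U_{q-1}<r\le\dim U_q.$$
Then $q\le r$. Select $r$ linearly independent vectors $v_j(z^p)$ greedily, in lexicographic order of $(p,j)$, and multiply each by $n_j(y)n_j(z^p)$. This gives linearly independent integer vectors $u_1,\dots,u_r$ with
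$$\Big\|\sum_iu_{l,i}\,x_i\Big\|\le n^2\varepsilon\qquad\text{for all }l\in[r]. \tag{5}$$
Let $J_0$ be a pivot set of their span.

For $p=1,\dots,q-1$, we do the following. From the collection of Lemma 4.5 for $(y,U_{p-1},g_p)$, take a frame $Z_p$ that contains $z^p$, and let $A_p$ be its set of free labels. By Lemma 4.2, take $\theta^p\in\Theta(A_p,\eta)$ such that $z^p$ satisfies (4). Apply Lemma 4.3(b) with $\pi_0=z^p|_{J_{p-1}}$, and append the new indices of the chain, in order, to $J_{p-1}$. Call the result $J_p$.

Let $J=J_{q-1}$ and $m=|J|-r$. By construction,
$$z^p=\mathrm{opt}_{Z_p,\theta^p}(z^p|_J)\qquad\text{for all }p<q. \tag{6}$$
Moreover, each of the $m$ indices $i\in J\setminus J_0$ comes with a near-tie whose partial labeling covers exactly the indices that precede $i$ in $J$.

The *certificate* consists of the following data.

1. The numbers $g_1,\dots,g_{q-1}$, the lengths of the chains, and the ordered set $J$. For given $m$, there are at most $2^r\cdot2^{m+r}\cdot n^{m+r}$ choices.
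2. The restrictions $z^p|_J$ for $p<q$. There are at most $k^{r(m+r)}$ choices.
3. The positions of $y$ and $z^q$ in the list $\mathcal L_J$. There are at most $N^{O(bd)}k^{2(m+r)}$ choices.
4. For each $p<q$, the position of $Z_p$ in its collection and the position of $\theta^p$ in $\Theta(A_p,\eta)$. Since $|A_p|\le2g_p$ and $\sum_{p<q}g_p<r$, there are at most $k^{O(r^2)}(N/\eta)^{O(rd)}\le M^{O(rd)}$ choices.

Thus, for given $m$, the certificate ranges over a fixed set of at most $N^{O(bd)}M^{O(rd)}(2nk^{r+2})^m$ possibilities.

*The probability of a certificate.* Fix a certificate and the positions of all points with indices outside $J$. These determine $\mathcal L_J$, and hence $y$ and $z^q$. Inductively, for $p=1,\dots,q-1$, they determine $U_{p-1}$, then $Z_p$ and $\theta^p$, and then $z^p$ by (6). Here we use that the right-hand side of (6) does not depend on the points indexed by $J$. So $u_1,\dots,u_r$ and the $m$ triples that have to be near-ties are determined as well. If this decoding fails, or if $J_0$ is not a pivot set of the span of $u_1,\dots,u_r$, then the certificate cannot occur.

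Now reveal the points indexed by $J\setminus J_0$ in reverse order. By Lemma 4.3(a), the near-tie that belongs to $i$ is decided when $x_i$ is revealed, and it occurs with conditional probability at most $k\sqrt\eta/\sigma$.

Finally, reveal the $r$ points indexed by $J_0$. The $r$ sums in (5) are an affine function of these points, and the determinant of its linear part is a non-zero integer. By (A2), the joint density of the sums is at most $\sigma^{-rd}$. So (5) holds with conditional probability at most $(2n^2\varepsilon/\sigma)^{rd}$.

A union bound over all certificates gives
$$N^{O(bd)}M^{O(rd)}\Big(\frac{2n^2\varepsilon}\sigma\Big)^{rd}\sum_{m\ge0}\Big(\frac{2nk^{r+3}\sqrt\eta}{\sigma}\Big)^m .$$
The ratio of the geometric series is at most $N^6k^rM^{-8}\le1/2$. Since $\varepsilon^{rd}=M^{-Crd}N^{-Cbd}$, the whole expression is at most $N^{-bd}$ if $C$ is large enough. ∎

## 5 Applying the Smoothed Analysis

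By Lemma 4.6, the centers cannot stay in place for long. This yields the general upper bound.

**Theorem 5.1.** *Let the Bregman divergence and the perturbation model be as in Section 2.3. For every penalty, the smoothed running-time of the $k$-means method is at most*
$$(1+P/\xi)\cdot N^{O(1)}\cdot2^{O(\sqrt{k\log k\log N})}.$$

*Proof.* For an integer $b\ge k$, let $r=\lceil\sqrt{b\log N/\log k}\,\rceil$. Then both $k^{r-1}$ and $N^{b/r}$ are at most $2^{\sqrt{b\log k\log N}}$. Let $C$ and $\varepsilon$ be as in Lemma 4.6, and let $w=\lceil k^{Cr}\rceil$. Assume that the input is regular and that the event of Lemma 4.6 does not occur.

Consider $w+1$ consecutive labelings of a run that do not include the first labeling and that all use the same labels. They are distinct and supported, so one of them is not $\varepsilon$-close to the earliest of them. Hence some center moves by at least $\varepsilon/w$ in a single iteration. By (1) and (2), the potential drops by at least $\xi\varepsilon^2/w^2$.

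The set of used labels changes fewer than $k$ times, and the potential stays in $[0,P]$. Therefore $T=O\big(w(k+Pw^2/(\xi\varepsilon^2))\big)$. For a constant $C'$, this is at most
$$T_b=(1+P/\xi)\cdot N^{C'}\cdot2^{C'\sqrt{b\log k\log N}}.$$
So the input is regular with $T>T_b$ with probability at most $2N^{-bd}$, and
$$\mathrm E[T]\le2+T_k+\sum_{b\ge k}2N^{-b}\,T_{b+1}.$$
Since $k\le N$, we have $T_{b+1}\le(1+P/\xi)N^{C'+C'\sqrt{b+1}}$. The series is thus at most $(1+P/\xi)N^{O(1)}$. ∎

The square root in the exponent is at most $\sqrt k\log N$, and it is at most $k\log k+\log N$.

**Corollary 5.2.** *For every penalty, the smoothed running-time is at most*
$$(1+P/\xi)\cdot N^{O(\sqrt k)}\qquad\text{and at most}\qquad(1+P/\xi)\cdot k^{O(k)}\cdot N^{O(1)}.$$
*For $k=O(\log n/\log\log n)$, it is at most $(1+P/\xi)\cdot N^{O(1)}$ in every dimension.*

### 5.1 Specific Bregman Divergences

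A Mahalanobis distance is generated by a positive definite quadratic form. The generalized I-divergence and the Itakura-Saito divergence are generated by $\sum_lx_l\ln x_l$ and $-\sum_l\ln x_l$ on the positive orthant. The Kullback-Leibler divergence is generated by $\sum_{l=1}^{d+1}x_l\ln x_l$ on the simplex, where $x_{d+1}=1-\sum_{l\le d}x_l$. In the next theorem, "polynomial" means polynomial in $n$, $d$, and $1/\sigma$.

**Theorem 5.3.** *Let $k\le n$, and let the finite values of $h$ be polynomially bounded. Then the smoothed running-time is at most*
$$\mathrm{poly}(n,d,1/\sigma)\cdot2^{O(\sqrt{k\log k\log(nd/\sigma)})}$$
*in each of the following cases.*

1. *The divergence is a Mahalanobis distance whose eigenvalues lie between $1$ and a polynomial, and points of $[0,1]^d$ are perturbed by Gaussian noise of standard deviation $\sigma$.*
2. *The divergence is the Kullback-Leibler, generalized I-, or Itakura-Saito divergence. The points lie in its domain and satisfy (A1) and (A2). With probability at least $1-k^{-n}/2$, they all lie in $[0,D]^d$, where $D\ge1$ is polynomially bounded.*

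*Proof.* It suffices to show that $N$ and $P/\xi$ are polynomially bounded. In the first case, $K$ is a cube of polynomial side length, $\xi=1$, and $Q$ is twice the largest eigenvalue. So the claim is immediate.

In the second case, the domain is bounded by at most $d+1$ hyperplanes. Let $K$ consist of the points of $\mathbb D\cap[0,D]^d$ at distance at least $\tau=\big(\sigma/(2n(d+1)k^n)\big)^2$ from all of them. Then (A3) follows from (A1). On $K$, the eigenvalues of the Hessian of $\Phi$ lie between $D^{-2}$ and $(d+1)\tau^{-2}$. Hence $1/\xi$ and $\log(Q/\xi)$ are polynomially bounded. After the first iteration, the ratio of a coordinate of a point to the same coordinate of its center lies in $[\tau/D,n]$. So every point contributes $O\big(dD(n+\ln(D/\tau))\big)$ to the potential. ∎

### 5.2 Viterbi Training

Consider a Markov chain with $k$ states, $E$ allowed transitions, and transition matrix $p$. Its penalty is $h_p(z)=-\sum_{i<n}\ln p(z_i,z_{i+1})$. For fixed $p$, Theorem 5.1 applies. Viterbi training [10] also re-estimates $p$ in step 3. It sets $p(a,a')$ to the fraction of the transitions of $z$ out of $a$ that lead to $a'$, and to zero if there are none. This does not increase $h_p(z)$, and afterwards $h_p(z)\le n\ln k$. We now take the maximum in the definition of $T$ also over the initial matrix.

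**Theorem 5.4.** *The smoothed running-time of Viterbi training is at most*
$$(1+P+P/\xi)\cdot N^{O(1)}\cdot2^{O(\sqrt{(k+E/d)\log k\log N})}.$$

*Proof.* After each iteration, $p$ is determined by the transition counts of the labeling. So $T\le k^n$ still holds, and only $n^E$ matrices can occur. For $b\ge k+2E/d$, the conclusion of Lemma 4.6 holds for all their penalties simultaneously, except with probability $2N^{E-bd}\le2N^{-b/2}$.

Suppose that an iteration other than the first changes $p$. Either a row becomes zero and stays zero, or a row is replaced by a distribution that differs from it by at least $n^{-2}$ in some entry. In the second case, $h_p(z)$ drops by at least the relative entropy of the new row with respect to the old one. By Pinsker's inequality, this is at least $n^{-4}/2$. Hence $p$ changes at most $1+k+2n^4P$ times. We apply the proof of Theorem 5.1 to the stretches between these changes, starting the series at $b=\lceil k+2E/d\rceil$. ∎

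## 6 Lower Bounds

In this section, we use squared Euclidean distances. Every point is Gaussian with standard deviation $\sigma\in(0,1]$, and we choose its mean in the unit cube. We first show how to select sets with prescribed sums (Section 6.1). Then we build a counter from such sets (Section 6.2) and prove the matching lower bound (Section 6.3). Must-link constraints are treated in Section 6.4.

### 6.1 Selecting Sets with Prescribed Sums

The following lemma is a version of classical results on random partition and subset sum problems [11, 13]. We prove it in the form that we need. Taking first coordinates gives the same statement on the line.

**Lemma 6.1.** *Let $L$ be a multiple of $24$, and let $y\in\mathbb R^2$ with $\|y\|\le1$. Take $L$ pairs of standard Gaussian vectors in $\mathbb R^2$ and a centered Gaussian vector $g_0$ with covariance $vI$, where $0\le v\le4L$, all independent. With probability $1-O(L^{-3})$, we can select one vector from each pair such that the sum of $g_0$ and the selected vectors is within distance $2^{-L/100}$ of $y$.*

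*Proof.* First, let $g_1,\dots,g_\ell$ be independent standard Gaussian vectors in $\mathbb R^2$, and fix a target $t$ with $\|t\|^2=O(\ell\log\ell)$. We claim that, with probability $1-O(\ell^{-1/4})$, some signed sum $\sum_is_ig_i$ with $s\in\{\pm1\}^\ell$ is within distance $\sqrt\ell\,2^{-\ell/3}$ of $t$.

Let $Y_s=\ell^{-1/2}\sum_is_ig_i$, and let $X$ count the $s$ for which $Y_s$ lies in the disc of radius $2^{-\ell/3}$ around $t/\sqrt\ell$. On this disc, the density of $Y_s$ is at least $\ell^{-O(1)}$. So $\mathrm E[X]\ge2^{\ell/3}\ell^{-O(1)}$. For $s'\ne\pm s$, let $\rho=\langle s,s'\rangle/\ell$. The joint density of $(Y_s,Y_{s'})$ at $(u,u')$, divided by the product of the marginal densities, is
$$\frac1{1-\rho^2}\exp\left(\frac{2\rho\langle u,u'\rangle-\rho^2(\|u\|^2+\|u'\|^2)}{2(1-\rho^2)}\right).$$
Let $u$ and $u'$ lie in the disc. If $|\rho|\le\ell^{-1/3}$, the ratio is $1+O(\ell^{-1/4})$. In any case it is at most $\ell^{O(1)}$, because $1-\rho^2\ge1/\ell$ bounds the joint density by $\ell$. By Hoeffding's inequality, the fraction of pairs $(s,s')$ with $|\rho|>\ell^{-1/3}$ is at most $2\exp(-\ell^{1/3}/2)$. Hence
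$$\mathrm E[X^2]\le2\,\mathrm E[X]+\big(1+O(\ell^{-1/4})\big)\mathrm E[X]^2,$$
and Chebyshev's inequality proves the claim.

Next, we amplify the probability. Take $L=24\ell$ standard Gaussian vectors and a target $t$ as before. Split the vectors into $12$ groups of $\ell$ couples. The sum and the difference of a couple are independent, and we condition on all the sums. With probability $1-O(\ell^{-3})$, the total $t_j$ of each group $j$ has squared norm $O(\ell\log\ell)$. Say that group $j$ succeeds if a signed sum of its $\ell$ differences is within $\sqrt{2\ell}\,2^{-\ell/3}$ of $t-\sum_{j'\ne j}t_{j'}$. The groups succeed independently, so all of them fail with probability $O(\ell^{-3})$. If one succeeds, we give positive signs to all vectors in the other groups. For large $L$, the resulting signed sum is within $2^{-L/100}$ of $t$.

Finally, a selection from the pairs $(g_i,g_i')$ of the lemma has the sum $\sum_i(g_i+g_i')/2+\sum_is_i(g_i-g_i')/2$. Condition on $g_0$ and all $g_i+g'_i$. Apply the previous paragraph to the vectors $(g_i-g_i')/\sqrt2$ and the target $\sqrt2\big(y-g_0-\sum_i(g_i+g_i')/2\big)$. This target has squared norm $O(L\log L)$ with probability $1-O(L^{-3})$. ∎

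### 6.2 A Counter

We work on the line. Let $S_j(z)$ be the sum of the points with label $j$. Dropping the term $\sum_ix_i^2$, which is the same for all labelings, we can write the potential as $F(z,c)+h(z)$, where
$$F(z,c)=\sum_j\big(n_j(z)c_j^2-2S_j(z)c_j\big)=F(z,c(z))+\sum_jn_j(z)\big(c_j(z)-c_j\big)^2. \tag{7}$$

Let $r$ be a large even integer, and let $L=24\lceil100r\log r\rceil$. The counter consists of $4r$ disjoint *bundles*. A bundle is a set of points that always share their label. For now, we assume that the bundles have exactly the following sizes and sums.

- For each $\ell\in[r]$, there is an *anchor* of size $L$ and sum $v_\ell=\sigma L^{3(\ell-r)}$.
- For each $\ell\in[r]$, there is a *private weight* of size $L+2r+1$ and sum $0$.
- There are $2r$ *shared weights* of sizes $L+1,\dots,L+2r$, each with sum $0$.

We call the labels $1,\dots,r$ *levels*. Level $\ell$ always holds its anchor and at most one weight. Its size $a$ lies in $[L,3L]$, and its center is $v_\ell/a$. All other weights have label $r+1$. This cluster is never empty, and its center is always $0$. In a *step*, one level changes the weight that it holds. Sharing the weights is what allows $r^{\Omega(r)}$ steps with only $O(r)$ bundles.

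The procedure $\mathrm{Sweep}(\ell)$ is called only when the levels $1,\dots,\ell$ hold no shared weights, and this is again true when it ends. It chooses $r-1$ shared weights that no level holds. If level $\ell$ holds no weight, it takes these one after another in increasing order of size, and then it takes its private weight. If it holds its private weight, it takes them in decreasing order and ends with no weight. In both cases, level $\ell$ makes $r$ steps, and its size changes strictly monotonically. If $\ell>1$, then $\mathrm{Sweep}(\ell-1)$ is called after every second one of these steps.

Start with no level holding a weight, and let $z^0,\dots,z^{t^*}$ be the labelings produced by $\mathrm{Sweep}(r)$. Then $(r/2)^r\le t^*\le r^r$. The labelings are distinct, because the highest level that moves between two of them moves monotonically. Define
$$\Delta(u,t)=F(z^u,c(z^t))-F(z^u,c(z^u)),$$
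which is non-negative by (7).

**Lemma 6.2.** *If $u\ge t+3$, then*
$$\Delta(u,t)-\sum_{s=t}^{u-1}\Delta(s+1,s)\ \ge\ \kappa:=\frac{v_1^2}{54L^3}.$$

*Proof.* By (7), the left-hand side is a sum of contributions of the levels. A step that changes the size of level $\ell$ from $a$ to $a'$ has
$$\Delta(s+1,s)=a'v_\ell^2(1/a'-1/a)^2\le v_\ell^2. \tag{8}$$
Suppose that level $\ell$ runs through the sizes $a_0,\dots,a_e$ between times $t$ and $u$. Since its sum is constant, telescoping shows that its contribution is
$$v_\ell^2\sum_{i=1}^{e-1}(a_{i+1}-a_i)\big(a_0^{-2}-a_i^{-2}\big).$$
If the sizes are strictly monotone, each term of this sum is at least $(3L)^{-3}$. The contribution is then non-negative, and for $e\ge2$ it is at least $v_\ell^2/(27L^3)$.

The steps come in consecutive pairs on the same level, and any three consecutive steps contain a complete pair. Let $\ell$ be the highest level with a complete pair between $t$ and $u$. Only the first and the last step can belong to higher levels. If they belong to the same higher level, they are part of the same sweep. So the higher levels contribute non-negatively.

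All remaining steps lie within one call of $\mathrm{Sweep}(\ell)$. Hence level $\ell$ contributes at least $v_\ell^2/(27L^3)$. During this call, level $\ell-i$ makes at most $r^{i+1}$ steps. By (8), the lower levels together contribute at least
$$-v_\ell^2\sum_{i\ge1}r^{i+1}L^{-6i}\ge-2r^2L^{-6}v_\ell^2\ge-\frac{v_\ell^2}{54L^3}.$$
The total is at least $v_\ell^2/(54L^3)\ge\kappa$. ∎

We now choose a penalty that makes the method follow the counter. Let $\zeta=\kappa/t^*\ge\sigma^2L^{-7r}$, and let
$$\psi_t=-\sum_{s<t}\big(\Delta(s+1,s)+\zeta\big),\qquad h_0(t)=3r+\psi_t-F(z^t,c(z^t)).$$
By (8), we have $-3r\le\psi_t\le0$. Also $-1\le F(z^t,c(z^t))\le0$. So $0\le h_0(t)\le4r$.

For the centers $c(z^t)$ with $t<t^*$, the labeling $z^u$ has the value
$$F(z^u,c(z^t))+h_0(u)=3r+\psi_t+\big[\psi_u-\psi_t+\Delta(u,t)\big]. \tag{9}$$
The bracket equals $-\zeta$ for $u=t+1$. It is non-negative for $u\le t$ and, by Lemma 6.2, for $u\ge t+3$. Thus every minimizer of (9) lies in $\{t+1,t+2\}$.

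This conclusion is robust. Keep $h_0$ fixed, and change the sum of each bundle by at most $\sigma2^{-L/100}$. Then each value $F(z^u,c(z^t))$ changes by at most $\sigma^2L^{O(1)}2^{-L/100}$. By the choice of $L$, this is less than $\zeta/2$. So the minimizers still lie in $\{t+1,t+2\}$.

### 6.3 A Matching Lower Bound

**Theorem 6.3.** *Let $k$ be sufficiently large, let $k^{20}\le n\le k^k$, and let $\sigma\in(0,1]$. There are $n$ means in $\{0,1\}$ and a penalty with finite values in $[0,n]$ such that, under Gaussian noise of standard deviation $\sigma$ on the line,*
$$T\ge2^{\Omega(\sqrt{k\log k\log n})}$$
*with a probability that tends to $1$ as $k\to\infty$.*

*Proof.* Let $r$ be the largest even integer not exceeding $\alpha\sqrt{k\log n/\log k}$, where $\alpha>0$ is a small constant. Then $\alpha\sqrt k\le r\le\alpha k$. Let $L$ be as in Section 6.2, let $q=\lfloor n^{1/20}\rfloor\ge k$, and let $B=q^{10}$.

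*Candidates.* For each bundle of size $L+e$, we create $L$ pairs of points and $e$ further points, all with mean $0$. The bundle will consist of the $e$ further points and one point from each pair. A string $\omega$ of $4rL$ bits specifies these choices for all bundles. The points not chosen receive a separate *garbage* label. There are at most $12rL=O(k\log n)$ candidate points. By Lemma 6.1, with probability $1-O(rL^{-3})$, there is a string $\omega^*$ for which every bundle sum is within $\sigma2^{-L/100}$ of its prescribed value.

*Registers.* We store $\omega$ in $\lfloor k/4\rfloor$ registers. A register has two labels of its own, one group of $B$ points with mean $1$, and $q+1$ groups of $B$ points with mean $0$. In *state* $i\in[q]$, the first label holds the group with mean $1$ and the first $i$ other groups, and the second label holds the rest. The penalty for state $i$ is $B/(i+1)$.

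For small $\alpha$, we have $4rL=O(\alpha^2k\log n)\le\lfloor k/4\rfloor\log q$. So we can fix a map from the tuples of register states onto the strings $\omega$. The construction uses fewer than $k$ labels and fewer than $n$ points. We fill up with points of mean $0$ that always have the garbage label.

*The penalty.* A labeling has finite penalty if and only if every register is in one of its states, the bundles specified by these states are labeled as in some $z^t$, and all other points have the garbage label. Its penalty is then $h_0(t)$ plus the penalties of the registers, which is at most $n$ in total. This definition does not depend on the noise.

*The run.* Start with the centers of a labeling that represents $\omega^*$ and $t=0$. We claim that no register ever changes its state.

Suppose first that there is no noise, and consider a register whose centers belong to state $i$. By (7), its contribution to $F+h$ in state $i'$ is
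$$(i'+1)B\Big(\frac1{i'+1}-\frac1{i+1}\Big)^2 .$$
This is $0$ for $i'=i$ and at least $B/(q+1)^3=\Omega(q^7)$ otherwise.

With probability $1-o(1)$, every point is within $\log n$ of its mean, and the sum of every group is within $\sqrt B\log n$ of its mean. The noise then changes the contribution of a register by only $O(q\sqrt B\log n)=o(q^7)$. The candidates and $h_0$ contribute $O(k\log^3n)=o(q^7)$ in absolute value. The filling points contribute the same amount to all labelings of finite penalty. So changing a register never pays, which proves the claim.

The bundles therefore remain those of $\omega^*$, and the garbage cluster does not change. By Section 6.2, each iteration increases $t$ by one or two until $t^*$ is reached. Hence
$$T\ge\tfrac12(r/2)^r=2^{\Omega(r\log k)}=2^{\Omega(\sqrt{k\log k\log n})}.\qquad∎$$

**Corollary 6.4.** *Consider squared Euclidean distances on the line and Gaussian noise with constant $\sigma$. Take the worst case over all means in $[0,1]$ and all penalties with finite values in $[0,n]$. For large $k$ and $k^{20}\le n\le k^k$, the smoothed running-time is*
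$$2^{\Theta(\sqrt{k\log k\log n})}.$$
*For $k=k(n)$, it is polynomial in $n$ if and only if $k=O(\log n/\log\log n)$.*

*Proof.* For $n\le k^k$, the polynomial factor of Theorem 5.3 is absorbed by the exponential factor. Together with Theorem 6.3, this gives the first statement. The second follows from the first and Corollary 5.2. For $k>n^{1/20}$, we use that the penalty can forbid all but $\lfloor n^{1/20}\rfloor$ labels. ∎

### 6.4 Must-Link Constraints

A *must-link penalty* [4] is given by a graph on $[n]$ with edge weights in $(0,\infty]$. The value $h(z)$ is the total weight of the edges whose endpoints have different labels. On a forest, step 2 takes polynomial time by dynamic programming. We show that such penalties can simulate the following worst-case instance in spite of the noise.

**Theorem 6.5** (Vattani [18]; see also [7, Section 4]). *For infinitely many $m$, there are points $y_1,\dots,y_m$ (repetitions allowed) and at most $m$ initial centers, all in the unit disc of $\mathbb R^2$, on which the ordinary $k$-means method takes $2^{\Omega(m)}$ iterations. In every iteration, the squared distances from each point to its nearest and its second nearest center differ by at least $2^{-O(m)}$.*

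The last statement is obtained by scaling. The instance consists of $O(m)$ gadgets whose radii grow geometrically. The two distances of a point differ by at least a constant times the radius of its gadget [7, Observation 14].

**Theorem 6.6.** *For infinitely many $k$ and every $\sigma\in(0,1]$, there are $n=O(k^9)$ means in $[0,1]^2$ and a must-link penalty on a forest of maximum degree three such that, under Gaussian noise of standard deviation $\sigma$, we have $T\ge2^{\Omega(\sqrt k)}$ with probability $1-o(1)$. All finite edge weights are equal and at most $n$.*

*Proof.* Take the instance of Theorem 6.5. Let $L=\Theta(m)$ be a sufficiently large multiple of $24$, let $M=4Lm$, and let $B=M^8$. We choose coordinates in which the incircle of the unit square is the unit circle, and we divide the potential by $B$.

A *block* is a path of $B$ points with the same mean, joined by edges of weight $\infty$. By (1), it behaves like one point at its center of mass. This point has standard deviation $\tau=2\sigma/\sqrt B\le2M^{-4}$.

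For each $i\in[m]$, we build a *star*. Its *hub* is a path of $8L$ blocks with mean $0$, joined by edges of weight $\infty$. Its $4L$ *leaves* are blocks that are attached to distinct points of the hub by edges of weight $\beta=1-4/M^2$. The means of all $M$ leaves are the vertices of a regular $M$-gon on the unit circle, so their pairwise distances are at least $4/M$. We assign them such that the leaves of each star form $2L$ antipodal couples, and we group these couples into $L$ pairs. The graph is a forest of maximum degree three on $n=3MB$ points. With probability $1-o(1)$, every block is within $M^{-3}$ of its mean.

From each pair, we select one couple and call its leaves *loyal*. All other leaves are *detached*. Let $\tilde y_i$ be the center of mass of the hub and the loyal leaves of star $i$, which are $10L$ blocks in total. The sum of a couple is a centered Gaussian with covariance $2\tau^2I$. By Lemma 6.1, with probability $1-O(mL^{-3})$, we can make the selection such that
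$$\|\tilde y_i/\lambda-y_i\|\le2^{-L/100}\quad\text{for all }i,\qquad\text{where }\lambda=\frac{\sqrt2\,\tau}{10L}. \tag{10}$$
We place one *outer* center at each detached leaf. The *inner* centers are the initial centers of Theorem 6.5, multiplied by $\lambda$. Thus $k=\Theta(m^2)=\Theta(M)$ and $n=O(k^9)$.

Consider an iteration in which the outer centers are at the detached leaves and the inner centers are within $M^{-3}$ of the origin. Step 2 labels the stars independently. Suppose that a hub has an inner label. A leaf that takes the same label pays $1\pm O(M^{-3})$. A detached leaf pays $\beta$ for its own outer label and more for any other label. A loyal leaf pays at least $\beta+(3/M)^2=1+5/M^2$ for any label other than that of its hub. So the loyal leaves follow the hub, the detached leaves take their own labels, and the star costs at most $5L$.

With an outer label, the hub alone would cost more than $7L$. Hence every hub takes an inner label. By (1), the cost of star $i$ with inner label $j$ is $10L\|\tilde y_i-c_j\|^2$ plus a term that does not depend on $j$. So the star joins the inner center nearest to $\tilde y_i$.

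In step 3, the outer centers stay in place. Each inner center moves to the average of the points $\tilde y_i$ assigned to it, which has norm at most $2\lambda\le M^{-3}$. By induction, the inner centers perform the ordinary $k$-means method on $\tilde y_1,\dots,\tilde y_m$.

After scaling by $1/\lambda$, (10) shows that the squared distances in this run differ from those in Theorem 6.5 by $O(2^{-L/100})$, as long as the two runs have made the same assignments. If $L/m$ is a large enough constant, this is less than half the gap in that theorem. So the two runs agree throughout, and $T\ge2^{\Omega(m)}=2^{\Omega(\sqrt k)}$. ∎

## 7 Concluding Remarks

With arbitrary side constraints, the smoothed running-time of the $k$-means method is governed by the exponent $\sqrt{k\log k\log n}$. The upper bound holds in every dimension, for general noise, and for the common Bregman divergences. By the lower bounds, a polynomial bound for large $k$ has to exploit the structure of the penalty, and it already fails for must-link constraints on forests.

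Three questions remain. First, our bounds match for $k\le n^{1/20}$. We did not optimize this range, and we do not know the right exponent when $k$ is close to $n$. Second, for must-link penalties, our bounds leave a factor of $\sqrt{\log k\log n}$ in the exponent. Third, both lower bounds use initial centers that depend on the noise. It would be interesting to know whether the method is polynomial for all side constraints if the initial centers are chosen before the perturbation or by random seeding.
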